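\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{u^{\dag}}
\newcommand{\ab}{\bar{\alpha}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title[Learning the prior regularity in non-diagonal problems]
{Learning the prior regularity in non-diagonal inverse problems: a sharp threshold between posterior contraction and divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear inverse problems with a Gaussian prior whose regularity is learned from the data, by marginal likelihood or by a hyperprior. We assume only that the forward operator smooths by at least $a$ and at most $b$ derivatives. For truths of regularity $\beta\geq h/6$ in dimension $h$ we find the exact worst-case contraction rate. Both procedures are consistent if $b<(\beta+a)(1+2\beta/h)$, and above this threshold they can escape to infinity. Divergence occurs in a natural problem, in which blurred data are supplemented by direct observations on a subinterval. For heat blur it occurs at generic infinitely smooth truths, where every fixed regularity is consistent. No other prior avoids the phenomenon: every fixed prior that adapts to smoothness diverges for a generic injective operator and a generic smooth truth. An empirical Bayes bound on the norm restores consistency.
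\end{abstract}

\maketitle

\section{Introduction}

In imaging and geophysics, the regularity of an unknown function is rarely available in advance. Users of Bayesian methods therefore learn the regularity of the prior from the data. The theory behind this practice assumes that the prior and the forward operator are closely matched. This paper determines how much matching is needed, and shows that without it, learning the regularity can destroy consistency.

We begin with the model. Let $H$ and $G$ be real separable Hilbert spaces and let $\T:H\to G$ be bounded and linear. We observe
\begin{align}\label{model}
d=\T\ud+\frac{1}{\sqrt n}\eta ,
\end{align}
where $\eta$ is Gaussian white noise on $G$. We write $\E_0$ for the expectation under (\ref{model}).

\textbf{Definition 1}. A sequence of posterior measures $\mu_n^d$ \emph{contracts} at $\ud$ with rate $\epsilon_n$ if $\E_0\mu_n^d\{\|u-\ud\|\geq M_n\epsilon_n\}\to0$ whenever $M_n\to\infty$. It is \emph{consistent} at $\ud$ if $\E_0\mu_n^d\{\|u-\ud\|\geq\delta\}\to0$ for every $\delta>0$. It \emph{diverges} at $\ud$ if
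\begin{align*}
\liminf_{n\to\infty}\E_0\mu_n^d\{\|u\|\leq R\}=0\quad\text{for every }R>0 .
\end{align*}

Consider the priors $\mathcal N(0,\Cc^\alpha)$ and the norms $\|u\|_t=\|\Cc^{-t/2}u\|$. When $\T^*\T$ and $\Cc$ are diagonal in one basis, Knapik et al.\ \cite{KSVZ} proved that learning $\alpha$ gives the minimax rate up to logarithms. Rousseau and Szab\'o \cite{RS} developed a general theory of marginal likelihood selection. Non-diagonal problems with a prescribed $\alpha$ were studied in \cite{ALS}. Jia, Peng and Gao \cite{JPG} took up the question of learning $\alpha$ in such problems. They selected it in an artificial diagonal problem and obtained almost optimal rates for self-similar truths. Gugushvili, van der Vaart and Yan \cite{GVY} proved adaptation for series priors and Gaussian mixtures. The last two works rest on the link condition $\|\T u\|\asymp\|u\|_{-a}$.

The link condition requires the same degree of ill-posedness in every direction. It fails for hypoelliptic operators, which Kekkonen, Lassas and Siltanen \cite{KLS} treated with a fixed prior. It also fails when measurements of different resolution are combined. What remains is
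\begin{align}\label{gap}
\|u\|_{-b}\lesssim\|\T u\|\lesssim\|u\|_{-a},\qquad 0\leq a\leq b .
\end{align}
Recently, Giordano and Szab\'o \cite{GS} obtained adaptive upper bounds for truncated priors in nonlinear problems, under forward and stability estimates that need not match. We know of no earlier result that decides when learning $\alpha$ is consistent under (\ref{gap}).

Our results are as follows.
\begin{itemize}
\item We find the exact worst-case contraction rate under (\ref{gap}), and with it the threshold between consistency and divergence (Theorems \ref{upper} and \ref{lower}).
\item We show that adding correctly modelled local observations to a deblurring problem can turn a minimax posterior into a divergent one (Theorem \ref{fusion}).
\item We show that every adaptive prior, Gaussian or not, diverges at smooth truths for some injective operator (Theorem \ref{barrier}). Estimating one scalar from the data removes this obstruction (Theorem \ref{repair}).
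\end{itemize}

The mechanism is simple. An adaptive procedure prefers the smoothest explanation of the data. If $\T$ is not diagonal, a small rough feature can produce almost the same data as a large smooth one, and the procedure then reports the large one. This is related to Seidman's example of divergent least squares projections \cite{Sei}. Our bias estimates follow the theory of oversmoothing regularization in Hilbert scales \cite{Nat,HM}. The use of Baire category for Bayesian inconsistency goes back to Freedman \cite{Fre}, who let the prior be generic. Here the prior is given.

The paper is organized as follows. Section \ref{Setting} describes the procedures and the assumptions. Section \ref{Main} states the general results, and Section \ref{Examples} gives two examples. Section \ref{Conclusions} lists what remains open. All proofs are in Section \ref{Appendix}.

\section{Basic settings and assumptions}\label{Setting}

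\textbf{Notations:}
\begin{itemize}
\item Inner products and norms of $H$ and $G$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. The space of compact operators on $H$, with the operator norm, is $\mathcal K(H)$.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$.
\item We write $X_n=O_P(r_n)$ if $X_n/r_n$ is bounded in probability. When $\ud$ ranges over a ball, such bounds are uniform over the ball.
\end{itemize}

\subsection{Preliminaries}
Let $\{\phi_i\}_{i\geq1}$ be an orthonormal basis of $H$, and let $\Cc\phi_i=\lambda_i^2\phi_i$ with
\begin{align*}
1\geq\lambda_1\geq\lambda_2\geq\cdots,\qquad\lambda_i\asymp i^{-1/h},\qquad h>0 .
\end{align*}
Put $u_i=(u,\phi_i)$, and let $P_k$ be the projection onto the first $k$ coordinates. The space $\Hh^t$ has inner product $(u,v)_t=\sum_i\lambda_i^{-2t}u_iv_i$, and $\Hh^\infty=\bigcap_t\Hh^t$ carries its Fr\'echet topology. For $\Cc=(I-\Delta)^{-1}$ on the $h$-dimensional torus, these are the Sobolev spaces and $C^\infty$.

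Fix $\alpha_*>h/2$. For $\alpha\geq\alpha_*$, the prior $\mu_\alpha=\mathcal N(0,\Cc^\alpha)$ has the posterior $\mu_\alpha^d=\mathcal N(\hat u_\alpha,\Gamma_\alpha)$, where
\begin{align*}
\Gamma_\alpha=(\Cc^{-\alpha}+n\T^*\T)^{-1}\leq\Cc^\alpha,\qquad\hat u_\alpha=n\Gamma_\alpha\T^*d .
\end{align*}
Put $\M_\alpha=n\T\Cc^\alpha\T^*$ and $\Lambda(\alpha)=\log\det(I+\M_\alpha)$. Let $Q_\alpha$ be the law of $d$ when $\ud$ is drawn from $\mu_\alpha$. Its density $p_\alpha$ with respect to pure noise is the marginal likelihood, and
\begin{align}\label{lik}
\begin{split}
-2\log p_\alpha&=\Lambda(\alpha)-n^2(\Gamma_\alpha\T^*d,\T^*d)\\
&=\Lambda(\alpha)+\min_u\big\{n\|\T u\|^2-2n(d,\T u)+\|u\|_\alpha^2\big\}.
\end{split}
\end{align}
The minimizer is $\hat u_\alpha$, so
\begin{align}\label{normal}
(\hat u_\alpha,g)_\alpha=n(d-\T\hat u_\alpha,\T g),\qquad g\in\Hh^\alpha .
\end{align}
Since $\T^*\eta\in\Hh^{-\alpha_*}$ almost surely, these quantities are defined for all $\alpha\geq\alpha_*$ at once and are continuous in $\alpha$. Both $\Gamma_\alpha$ and $\M_\alpha$ decrease with $\alpha$.

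We study the two standard ways of learning $\alpha$, as in \cite{KSVZ}.
\begin{itemize}
\item \emph{Empirical Bayes}: $\hat\nu_n$ is the point mass at a measurable maximizer of $p_\alpha$ over $[\alpha_*,\log n]$.
\item \emph{Hierarchical Bayes}: $\hat\nu_n$ has density proportional to $p_\alpha\nu(\alpha)$, where $\nu$ is a positive continuous probability density on $[\alpha_*,\infty)$.
\end{itemize}
In both cases the posterior is $\hat\mu_n^d=\int\mu_\alpha^d\,\hat\nu_n(d\alpha)$. Every statement about $\hat\mu_n^d$ applies to both procedures.

\subsection{Assumptions}
We use two assumptions, each only where it is named.

\textbf{Assumption 1}: The operator $\T$ satisfies (\ref{gap}) for all $u\in H$.

\textbf{Assumption 2}: $\|\ud\|_\beta\leq R_0$, where $\ab:=\beta+h/2>\alpha_*$.

\begin{remark}\label{fixed}
Under these assumptions the problem itself is benign. There is a bounded $B$ with $B\T=\Cc^{b/2}$, and for a suitable $k$ the estimator $P_k\Cc^{-b/2}Bd$ has error of order $n^{-\beta/(2\beta+2b+h)}$.

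Moreover, a fixed prior $\mu_\alpha$ is consistent at every $\ud\in\Hh^\alpha$ for \emph{every} injective $\T$. Indeed, $\E_0\hat u_\alpha$ is the Tikhonov approximation with exact data and converges to $\ud$. The covariance of $\hat u_\alpha$ is at most $\Gamma_\alpha$, and $\tr\Gamma_\alpha\to0$ by dominated convergence.
\end{remark}

\section{Posterior contraction and divergence}\label{Main}

\subsection{Analysis of the marginal likelihood}
Without a common eigenbasis, we rely on the monotonicity of $\Gamma_\alpha$ and $\M_\alpha$. For a fixed $\alpha'>\alpha_*$ let
\begin{align*}
I_n(\alpha')=\{\alpha\geq\alpha_*:\ p_\alpha\geq n^{-2}p_{\alpha'}\}.
\end{align*}
Let $D(\alpha)$ be the number of eigenvalues of $\M_\alpha$ that are at least $1$. Equivalently, it is the largest dimension of a subspace on which $n\|\T u\|^2\geq\|u\|_\alpha^2$.

\begin{lemma}\label{index}
(i) For every $\alpha'>\alpha_*$ we have $\hat\nu_n(I_n(\alpha')^c)\lesssim1/n$.

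(ii) Let Assumption 2 hold and let $\|\T u\|\lesssim\|u\|_{-a}$. Suppose that for some $s\geq a$ and all large $n$ we have $D(\alpha)\gtrsim n^{h/(2\alpha+2s)}$ uniformly in $\alpha\in[\alpha_*,\ab]$. Let $\alpha_s\in(\beta,\ab]$ solve
\begin{align*}
\frac{\alpha-\beta}{\alpha+a}=\frac{h}{2\alpha+2s}.
\end{align*}
Then there is $A>0$ such that $\E_0\hat\nu_n\{\alpha<\alpha_s-A/\log n\}\to0$ uniformly in $\ud$.
\end{lemma}

The next lemma controls all plausible large values of $\alpha$ together. For this reason we need no upper bound on the selected index, and no self-similarity.

\begin{lemma}\label{energy}
Let $\|\T u\|\lesssim\|u\|_{-a}$, $\alpha'>\alpha_*$ and $A\geq0$. Put $N=n^{h/(2\alpha'+2a)}$ and $\alpha_-=\alpha'-A/\log n$. Let $(\ud,v)$ be independent of $\eta$, possibly random and dependent on $n$, with $n\|\T(v-\ud)\|^2+\|v\|_{\alpha'}^2=O_P(N)$. Then
\begin{align*}
\sup_{\alpha\in I_n(\alpha'),\ \alpha\geq\alpha_-}\big\{n\|\T(\hat u_\alpha-v)\|^2+\|\hat u_\alpha-v\|_{\alpha_-}^2\big\}=O_P(N).
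\end{align*}
\end{lemma}

\begin{lemma}\label{maximal}
For every bounded $\T$ and every $\alpha_-\geq\alpha_*$,
\begin{align*}
\E_0\sup_{\alpha\geq\alpha_-}\|\hat u_\alpha-\E_0\hat u_\alpha\|^2\leq4\tr\Gamma_{\alpha_-}.
\end{align*}
\end{lemma}

\subsection{The exact rate and the threshold}
Define
\begin{align*}
\rho=\frac12\left(\frac{2\beta+h}{2\beta+2b+h}-\frac{h}{2\beta+2a+h}\right),\qquad b_*=(\beta+a)\Big(1+\frac{2\beta}{h}\Big).
\end{align*}
The exponent $\rho$ has the sign of $b_*-b$.

\begin{theorem}\label{upper}
Let Assumptions 1 and 2 hold with $\beta\geq h/6$. For every $M_n\to\infty$,
\begin{align*}
\sup_{\|\ud\|_\beta\leq R_0}\E_0\hat\mu_n^d\{\|u-\ud\|\geq M_nn^{-\rho}\}\to0 .
\end{align*}
In particular, $\hat\mu_n^d$ is consistent on $\Hh^\beta$ if $b<b_*$.
\end{theorem}

\begin{theorem}\label{lower}
Let $0\leq a<b$, $\beta+h/2>\alpha_*$ and $\delta_n\downarrow0$. There are an operator $\T$ satisfying Assumption 1 and a truth $\ud\in\Hh^\beta$, both independent of $n$, such that
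\begin{align*}
\liminf_{n\to\infty}\E_0\hat\mu_n^d\{\|u-\ud\|\leq\delta_nn^{-\rho}\}=0 .
\end{align*}
If $b>b_*$, the choice $\delta_n=n^{\rho/2}$ gives a pair $(\T,\ud)$ for which $\hat\mu_n^d$ diverges.
\end{theorem}

\begin{remark}
For $a=b$ we get $\rho=\beta/(2\beta+2a+h)$, the minimax exponent \cite{Cav}. This is the setting of \cite{JPG}, whose $h/p$, $\gamma$ and $\Delta-1$ are our $h$, $\beta$ and $a$. There the marginal likelihood of the original problem thus needs only the link condition and loses nothing in the rate.

For $a<b$ the threshold can be low. In two dimensions with $a=0$ and $\beta=1/2$, the borderline regularity of images with edges, it is $b_*=3/4$.
\end{remark}

\begin{remark}
Divergence is a purely non-diagonal effect. If $\T^*\T$ commutes with $\Cc$, then $\|\E_0\hat u_\alpha\|\leq\|\ud\|$ for all $\alpha$. Lemma \ref{maximal} then excludes divergence, whatever $a$ and $b$ are.
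\end{remark}

\subsection{Arbitrary adaptive priors}
One might hope that a better prior avoids divergence. Let $\Pi$ be any Borel probability measure on $H$, independent of $n$ and of the operator, and let $\Pi_n^d$ be its posterior. We first show that a prior mass bound, familiar as a hypothesis of contraction theorems \cite{GGV}, is also a consequence of contraction. The argument is a discrete relative of the identity between relative entropy and integrated estimation error \cite{Ver}.

\begin{lemma}\label{mass}
Let $\beta>0$. Suppose that, for some bounded forward operator, $\Pi_n^d$ contracts at $v\in H$ with a rate $o(n^{-\beta/(2\beta+h)})$. Then there are radii $r_N=o(N^{-\beta/h})$ with $\Pi\{\|u-v\|\leq r_N\}\geq e^{-o(N)}$ as $N\to\infty$.
\end{lemma}

\begin{theorem}\label{barrier}
Suppose that the hypothesis of Lemma \ref{mass} holds for all $v$ in a dense subset of $H$. Then for all $(\T,\ud)$ in a dense $G_\delta$ subset of $\mathcal K(H)\times\Hh^\beta$, the operator $\T$ is injective and $\Pi_n^d$ diverges at $\ud$. If the hypothesis holds for every $\beta>0$, the same is true in $\mathcal K(H)\times\Hh^\infty$.
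\end{theorem}

\begin{remark}
The hypothesis holds if $\Pi$ is minimax up to logarithms in the direct problem on a single class $\Hh^\gamma$ with $\gamma>\beta$. It holds for every $\beta$ if, in one mildly ill-posed problem, $\Pi$ is minimax up to logarithms on $\Hh^\gamma$ for all large $\gamma$. The hierarchical prior of \cite[Theorem 2.5]{KSVZ} is an example. The hypothesis cannot be dropped: by Remark \ref{fixed}, the non-adaptive prior $\mu_\alpha$ is consistent on $\Hh^\alpha$ for every injective operator.
\end{remark}

\subsection{An empirical Bayes repair}
Theorem \ref{barrier} does not apply to priors that depend on the data. Put
\begin{align*}
\tilde u=P_{\lfloor n^{1/4}\rfloor}(\T^*\T+n^{-1/4}I)^{-1}\T^*d,\qquad\hat R=\|\tilde u\|+1/\log n .
\end{align*}
In the spirit of Ivanov regularization, let $\tilde\Pi_n^d$ be the posterior for the prior $\Pi$ conditioned on $\{\|u\|\leq\hat R\}$.

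\begin{theorem}\label{repair}
Let $\Pi$ have full support in $H$.

(i) $\tilde\Pi_n^d$ is consistent at every $\ud\in H$ for every injective $\T$.

(ii) If Assumption 1 holds and $\Pi_n^d$ contracts with a polynomial rate uniformly on a ball of $\Hh^\beta$, $\beta>0$, then $\tilde\Pi_n^d$ does so with the same rate.
\end{theorem}

For $\Pi=\int\mu_\alpha\nu(\alpha)\,d\alpha$ this gives a procedure that is always consistent and keeps the minimax rates of Theorem \ref{upper} when $a=b$. By Theorem \ref{barrier}, no fixed prior has both properties.

\section{Examples}\label{Examples}

\subsection{Example 1--a sparse perturbation of a diagonal operator}
The pair in Theorem \ref{lower} is explicit. For integers $n_1<n_2<\cdots$ put
\begin{align*}
V_k=n_k^{h/(2\ab+2a)},\qquad N_k=\lfloor k^{-2h/\beta}V_k\rfloor,\qquad L_k=\lfloor n_k^{h/(2\ab+2b)}\rfloor .
\end{align*}
Since $a<b$, we can let $n_k$ grow so fast that
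\begin{align}\label{fast}
2L_k\leq N_k\leq L_{k+1}/2,\qquad k^{2+h/\beta}\max\{\delta_{n_k},V_k^{-1/2}\}\leq1 .
\end{align}
Let $\theta_k=(\lambda_{N_k}/\lambda_{L_k})^{\ab}\leq1$. Define $\T:H\to H$ by $(\T u)_i=\lambda_i^au_i$, except that
\begin{align*}
(\T u)_{L_k}=\lambda_{L_k}^bu_{L_k},\qquad(\T u)_{N_k}=\lambda_{N_k}^a(u_{N_k}+\theta_ku_{L_k}).
\end{align*}
The upper bound in (\ref{gap}) is clear. The lower bound follows from $\lambda_{N_k}^b|u_{N_k}|\leq|(\T u)_{N_k}|+|(\T u)_{L_k}|$. The truth is
\begin{align*}
\ud=\sum_kk^{-1}\lambda_{N_k}^\beta\phi_{N_k}\in\Hh^\beta .
\end{align*}
At $n=n_k$ the posterior attributes a fixed share of the coefficient $\ud_{N_k}$ to the coordinate $L_k$, where it is magnified by $1/\theta_k$.

\subsection{Example 2--blurred data with local observations}
Let $H=L^2(\mathbb T)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Cc=(I-\partial_x^2)^{-1}$. Then $h=1$ and the $\mu_\alpha$ are Mat\'ern priors. Let $\omega=(-\ell,0)$ with $0<\ell<2\pi$. We observe a blurred version $Ku$ of the unknown and, in addition, the unknown itself on $\omega$:
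\begin{align*}
\T u=(Ku,\ u|_\omega)\in L^2(\mathbb T)\times L^2(\omega).
\end{align*}
This is a simple model of a low-resolution survey combined with a local high-resolution measurement.

\begin{theorem}\label{fusion}
Let $\beta>0$ and let $m>\max\{\beta+3,\alpha_*\}$ be an integer. If $\|Ku\|\lesssim\|u\|_{-b}$ with $b\geq32m^3$, then $\hat\mu_n^d$ diverges at every $\ud$ in a dense $G_\delta$ subset of $\Hh^\beta$. If this bound on $K$ holds for every $b$, then $\hat\mu_n^d$ diverges on a dense $G_\delta$ subset of $C^\infty(\mathbb T)$.
\end{theorem}

\begin{remark}
Take $K=\Cc^{b/2}$ and $\beta$ as in Theorem \ref{upper}. With the blurred data alone, $\hat\mu_n^d$ is minimax on $\Hh^\beta$. With the additional local data, it diverges at a generic element of $\Hh^\beta$.

Next take the heat semigroup $K=e^{\partial_x^2}$. By Remark \ref{fixed}, every fixed $\alpha$ is consistent at every smooth truth. The learned $\alpha$ gives divergence at a generic smooth truth.
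\end{remark}

\section{Conclusions}\label{Conclusions}

Learning the prior regularity tolerates a gap between the upper and lower orders of the forward operator, at the exact rate $n^{-\rho}$, until $b$ reaches $b_*$. Beyond that value the posterior can diverge, and no fixed prior is both adaptive and consistent for all injective operators.

Some questions remain. We have not decided consistency at $b=b_*$. The order $32m^3$ in Theorem \ref{fusion} is not optimized. The operators in Theorem \ref{barrier} come with no prescribed stability estimate, so that theorem does not exclude a prior designed for one class (\ref{gap}). Finally, our divergence statements concern subsequences of noise levels.

\section{Appendix}\label{Appendix}

Replacing $\Cc$ by $\Cc^h$ and dividing all indices by $h$, we assume $h=1$. (We use only that the upper end of the search interval for $\alpha$ tends to infinity.) We begin with four estimates.

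\emph{Monotonicity.} For $\alpha_*\leq\alpha\leq\alpha'$, formula (\ref{lik}) gives
\begin{align}\label{mono}
p_{\alpha'}\leq e^{(\Lambda(\alpha)-\Lambda(\alpha'))/2}p_\alpha,\qquad0\leq\Lambda(\alpha)-\Lambda(\alpha')\leq\tr(\M_\alpha-\M_{\alpha'})\lesssim n(\alpha'-\alpha).
\end{align}

\emph{Discretization.} We have $0\leq\Lambda\leq\tr\M_{\alpha_*}\lesssim n$. So any closed interval $J\subset[\alpha_*,\infty)$ splits into $O(n)$ intervals on which $\Lambda$ varies by at most $1$. Their left endpoints $\alpha_j\in J$ are deterministic, and
\begin{align}\label{net}
\sup_{\alpha\in J}p_\alpha\leq e^{1/2}\max_jp_{\alpha_j}.
\end{align}

\emph{Change of measure.} For $z\in H$ put
\begin{align*}
\mathcal E_\alpha(z)=\min_v\big\{n\|\T(v-z)\|^2+\|v\|_\alpha^2\big\}=n\big(\T z,(I+\M_\alpha)^{-1}\T z\big).
\end{align*}
Under $Q_\alpha$, the covariance of $\sqrt n\,d$ is $I+\M_\alpha$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give, for $F\geq0$,
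\begin{align}\label{shift}
\E_{Q_\alpha}F(d+\T z)\leq e^{\mathcal E_\alpha(z)/2}\big(\E_{Q_\alpha}F(d)^2\big)^{1/2}.
\end{align}
Under Assumption 2, let $v_\alpha=P_k\ud$ with $k=\lceil n^{1/(2\alpha+2a)}\rceil$. If $\|\T u\|\lesssim\|u\|_{-a}$, then uniformly in $\alpha\in[\beta,\ab]$,
\begin{align}\label{approx}
n\|\T(v_\alpha-\ud)\|^2+\|v_\alpha\|_\alpha^2\lesssim n^{\frac{\alpha-\beta}{\alpha+a}},\qquad\|v_\alpha-\ud\|^2\lesssim n^{-\frac{\beta}{\alpha+a}}.
\end{align}
The first bound also bounds $\mathcal E_\alpha(\ud)$.

\emph{Hellinger affinity.} Let $\alpha_*\leq\alpha<\alpha'$ and $2k\leq D(\alpha)$, and put $q=\lambda_{k+1}^{2(\alpha'-\alpha)}$. Then
\begin{align}\label{aff}
\int\sqrt{dQ_\alpha\,dQ_{\alpha'}}\leq\exp\big(-k(1-q)^2/64\big).
\end{align}
To see this, choose a $k$-dimensional space of vectors $y$ with $(\M_\alpha y,y)\geq\|y\|^2$ and $P_k\T^*y=0$. As quadratic forms on this space, $\M_{\alpha'}\leq q\M_\alpha$, and hence $I+\M_{\alpha'}\leq\frac{1+q}2(I+\M_\alpha)$. Restricting the data to this space can only increase the affinity. Diagonalizing the two forms together gives $k$ independent coordinates with variance ratios $x\leq(1+q)/2$. Each has affinity $\big(1-(\frac{1-x}{1+x})^2\big)^{1/4}\leq e^{-(1-q)^2/64}$.

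\vskip 0.3cm
\textbf{Proof of Lemma \ref{index}}
\begin{proof}
(i) For empirical Bayes the mass is zero for large $n$. For hierarchical Bayes, (\ref{mono}) gives $p_\alpha\gtrsim p_{\alpha'}$ on $[\alpha'-1/n,\alpha']$. Hence $\int p_\alpha\nu(\alpha)\,d\alpha\gtrsim p_{\alpha'}/n$, while the integral over $I_n(\alpha')^c$ is at most $p_{\alpha'}/n^2$.

(ii) We may assume $\alpha':=\alpha_s>\alpha_*$. Put $V=n^{1/(2\alpha'+2s)}$, so that $\mathcal E_{\alpha'}(\ud)\lesssim V$ by (\ref{approx}). Let $\alpha_-=\alpha'-A/\log n$ and $k=\lfloor D(\alpha_-)/2\rfloor$. There is $c>0$, independent of $A$, such that for large $n$
\begin{align*}
k\geq ce^{cA}V,\qquad\lambda_{k+1}^{2A/\log n}\leq e^{-cA}.
\end{align*}
Fix $\alpha\in[\alpha_*,\alpha_-]$ and put $F=(p_\alpha/p_{\alpha'})^{1/4}$. Since $\Gamma_\alpha\geq\Gamma_{\alpha'}$, formula (\ref{lik}) shows that $F$ is a convex function of $d$. By Jensen's inequality, adding $\T U$ to the data, with an independent $U\sim\mu_{\alpha'}$, does not decrease its mean. Therefore (\ref{shift}) and (\ref{aff}) give
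\begin{align*}
\E_0F\leq\E_{Q_{\alpha'}}F(d+\T\ud)\leq\exp\Big(\frac{\mathcal E_{\alpha'}(\ud)}2-\frac{k(1-e^{-cA})^2}{128}\Big)\leq e^{-V}
\end{align*}
if $A$ is large. By (\ref{net}) and Markov's inequality, $I_n(\alpha')$ meets $[\alpha_*,\alpha_-]$ with probability $O(n^{3/2}e^{-V})$. Now apply (i).
\end{proof}

\textbf{Proof of Lemma \ref{energy}}
\begin{proof}
Put $|e|^2=n\|\T e\|^2+\|e\|_{\alpha_-}^2$ and $X=\sup_{|e|\leq1}\sqrt n(\eta,\T e)$. By the min--max principle, the $i$th eigenvalue of $\M_{\alpha_-}$ is $O(ni^{-2\alpha_--2a})$. Hence
\begin{align*}
\E X^2=\tr\big(\M_{\alpha_-}(I+\M_{\alpha_-})^{-1}\big)\leq\Lambda(\alpha_-)\lesssim N .
\end{align*}
Let $\alpha\in I_n(\alpha')$, $\alpha\geq\alpha_-$, and $e=\hat u_\alpha-v$. Apply (\ref{lik}) at $\alpha$ and $\alpha'$, using $v$ as a competitor at $\alpha'$. Since $\Lambda(\alpha)\geq0$,
\begin{align*}
n\|\T(\hat u_\alpha-\ud)\|^2+\|\hat u_\alpha\|_{\alpha_-}^2\leq{}&n\|\T(v-\ud)\|^2+\|v\|_{\alpha'}^2\\
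&+2X|e|+\Lambda(\alpha')+4\log n .
\end{align*}
The triangle inequality now gives $|e|^2\leq4X|e|+O_P(N)$, with a remainder independent of $\alpha$. The claim follows.
\end{proof}

\textbf{Proof of Lemma \ref{maximal}}
\begin{proof}
We have $\hat u_\alpha-\E_0\hat u_\alpha=\Gamma_\alpha W$ with $W=\sqrt n\T^*\eta$. We perturb the prior term, as in Gaussian sampling by optimization \cite{PY}, and couple the perturbations across $\alpha$. Let $B_i$ be Brownian motions, independent of each other and of $\eta$, and set
\begin{align*}
X_\alpha=\Gamma_\alpha W+\sum_iB_i(\lambda_i^{-2\alpha})\Gamma_\alpha\phi_i .
\end{align*}
The series converges in $H$ because $\Gamma_\alpha\Cc^{-\alpha}\Gamma_\alpha\leq\Gamma_\alpha$. For $\alpha\leq\alpha'$ and $f,g\in H$,
\begin{align*}
\E(X_\alpha,f)(X_{\alpha'},g)=n(\T\Gamma_\alpha f,\T\Gamma_{\alpha'}g)+(\Gamma_\alpha f,\Gamma_{\alpha'}g)_\alpha=(f,\Gamma_{\alpha'}g).
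\end{align*}
So the Gaussian process $X_\alpha$ has independent increments as $\alpha$ decreases. Doob's inequality gives $\E\max\|X_\alpha\|^2\leq4\tr\Gamma_{\alpha_-}$ over any finite subset of $[\alpha_-,\infty)$. Since $\Gamma_\alpha W=\E(X_\alpha\mid\eta)$, Jensen's inequality gives the same bound for $\Gamma_\alpha W$. Continuity in $\alpha$ extends it to the supremum.
\end{proof}

\textbf{Proof of Theorem \ref{upper}}
\begin{proof}
Let
\begin{align*}
f(\alpha)=\frac{\alpha-\beta}{\alpha+a}-\frac{\alpha}{\alpha+b},\qquad\text{so that}\quad f(\ab)=-2\rho .
\end{align*}
The function $f$ is nondecreasing on $[\beta,\ab]$. Indeed, with $x=b-a$, $y=\alpha+a$ and $r=\beta+a$, its derivative has the sign of $\beta y^2-(y-2r)xy+rx^2$. This is nonnegative because $y-2r\leq\frac12-\beta\leq2\beta\leq2\sqrt{\beta r}$.

Assumption 1 gives $\Gamma_\alpha^{-1}\gtrsim n\Cc^b+\Cc^{-\alpha}$. Hence, uniformly in $\alpha\in[\alpha_*,\ab]$,
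\begin{align}\label{coercive}
n\|\T e\|^2+\|e\|_\alpha^2\gtrsim n^{\frac{\alpha}{\alpha+b}}\|e\|^2,\qquad\tr\Gamma_\alpha\lesssim n^{\frac1{2\alpha+2b}-\frac{\alpha}{\alpha+b}} .
\end{align}
It also gives $D(\alpha)\gtrsim n^{1/(2\alpha+2b)}$. By Lemma \ref{index} with $s=b$, we need only consider $\alpha\in I_n(\ab)$ with $\alpha\geq\alpha_-:=\max\{\alpha_*,\alpha_b-A/\log n\}$. For large $n$ we have $\alpha_-\in[\beta,\ab]$. The definition of $\alpha_b$ and (\ref{coercive}) give
\begin{align*}
\tr\Gamma_\alpha\leq\tr\Gamma_{\alpha_-}\lesssim n^{f(\alpha_-)}\leq n^{-2\rho}.
\end{align*}

Suppose first that $\alpha\in[\alpha_-,\ab]$. The minimizer in $\mathcal E_\alpha(\ud)$ is $\E_0\hat u_\alpha$. By (\ref{approx}), the difference $e=\E_0\hat u_\alpha-v_\alpha$ therefore satisfies $n\|\T e\|^2+\|e\|_\alpha^2\lesssim n^{(\alpha-\beta)/(\alpha+a)}$. Since $-\beta/(\alpha+a)\leq f(\alpha)$, estimates (\ref{approx}) and (\ref{coercive}) yield
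\begin{align*}
\|\E_0\hat u_\alpha-\ud\|^2\lesssim n^{f(\alpha)}\leq n^{-2\rho}.
\end{align*}
By Lemma \ref{maximal}, $\|\hat u_\alpha-\ud\|^2=O_P(n^{-2\rho})$ uniformly over these $\alpha$.

For $\alpha\geq\ab$, apply Lemma \ref{energy} with $\alpha'=\ab$, $A=0$ and $v=v_{\ab}$. Together with (\ref{approx}) and (\ref{coercive}) at $\ab$, it gives the same bound.

Thus $\int\|u-\ud\|^2\mu_\alpha^d(du)=O_P(n^{-2\rho})$ uniformly over all indices under consideration. Markov's inequality completes the proof.
\end{proof}

\textbf{Proof of Theorem \ref{lower}}
\begin{proof}
Take the pair of Example 1. We have $\|\T u\|=\|u\|_{-a}$ whenever all $u_{L_k}$ vanish, so $D(\alpha)\gtrsim n^{1/(2\alpha+2a)}$. Apply Lemma \ref{index} with $s=a$, for which $\alpha_s=\ab$. We need only consider $\alpha\in I_n(\ab)$ with $\alpha\geq\ab-A/\log n$, and all estimates below are uniform over these $\alpha$. Let $n=n_k$, drop the index $k$ from $V,N,L,\theta$, and write $\hat u=\hat u_\alpha$.

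Lemma \ref{energy} and (\ref{approx}) give $\|\T(\hat u-\ud)\|=O_P(V^{-\beta-a})$. Consider coordinate $N$, and put $y=\hat u_N+\theta\hat u_L$. Then
\begin{align*}
|y-k^{-1}\lambda_N^\beta|=O_P(V^{-\beta})=O_P(k^{-2}N^{-\beta}).
\end{align*}
So $y\gtrsim k^{-1}N^{-\beta}$ with probability tending to one.

Use (\ref{normal}) with $g=\phi_L-\theta\phi_N$, for which $\T g=\lambda_L^b\phi_L$. Since $\ud_L=0$, we get
\begin{align*}
\big(n\lambda_L^{2b}+\lambda_L^{-2\alpha}+\theta^2\lambda_N^{-2\alpha}\big)\hat u_L=\theta\lambda_N^{-2\alpha}y+\sqrt n\lambda_L^b\eta_L .
\end{align*}
The lower bound on $\alpha$ implies
\begin{align*}
n\lambda_L^{2b}\asymp L^{2\ab}\lesssim\lambda_L^{-2\alpha}\lesssim\lambda_L^{-2\alpha}(\lambda_L/\lambda_N)^{2(\alpha-\ab)}=\theta^2\lambda_N^{-2\alpha}.
\end{align*}
Hence $\hat u_L\geq cy/\theta-O_P(L^{-\ab})$ for some $c>0$, with probability tending to one. The standard deviation of $u_L$ under $\mu_\alpha^d$ is at most $\lambda_L^\alpha\lesssim L^{-\ab}$. Finally, $n^{-\rho}\asymp V^{1/2}L^{-\ab}$, so (\ref{fast}) gives
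\begin{align*}
y/\theta\gtrsim k^{-1}N^{1/2}L^{-\ab}\asymp k^{-1-1/\beta}n^{-\rho}\gtrsim k\max\{\delta_nn^{-\rho},L^{-\ab}\}.
\end{align*}
As $\|u-\ud\|\geq|u_L|$, the result follows on letting $k\to\infty$.
\end{proof}

\textbf{Proof of Lemma \ref{mass}}
\begin{proof}
Let $S$ be the forward operator. For a ball $B$ of radius $r$ about $v$ with $\Pi(B)>0$, put
\begin{align*}
F_n(B)=\log\int_B\exp\Big(\sqrt n(\eta,S(u-v))-\frac n2\|S(u-v)\|^2\Big)\Pi(du).
\end{align*}
By Jensen's inequality, $F_n(B)$ is integrable and $\E F_n(B)\leq\log\Pi(B)$. Write $\sqrt2\,\eta=\eta'+\eta''$ with independent white noises. Jensen's inequality for the posterior on $B$ given $\eta'$ shows that
\begin{align}\label{double}
\E F_{2n}(B)\geq\E F_n(B)-n\|S\|^2r^2/2 .
\end{align}
Shifting $\eta$ by $x\in G$ changes $F_n(B)$ by at most $\sqrt n\|S\|r\|x\|$. The Gaussian Poincar\'e inequality therefore gives $\operatorname{Var}F_n(B)\leq n\|S\|^2r^2$.

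By hypothesis there are balls $B_j$ about $v$, with radii $s_j=o(2^{-j\beta/(2\beta+1)})$, whose posterior mass at $n=2^j$ tends to one in probability. In particular $\Pi(B_j)>0$ for large $j$. Let $n=2^{j+1}$ with $j$ large. With probability at least $3/4$, the ball $B_{j+1}$ has posterior mass at least $1/2$, and then
\begin{align*}
F_n(B_{j+1})\geq F_n(B_j)-\log2 .
\end{align*}
Each of these two variables is within two standard deviations of its mean with probability at least $3/4$. The three events intersect. Together with (\ref{double}), this shows that $a_j=\E F_{2^j}(B_j)$ satisfies
\begin{align*}
a_j-a_{j+1}\lesssim1+2^js_j^2+2^{j+1}s_{j+1}^2=o(2^{j/(2\beta+1)}).
\end{align*}
Summing gives $\log\Pi(B_j)\geq a_j\geq-o(2^{j/(2\beta+1)})$. Choose $j$ with $2^j\asymp N^{2\beta+1}$.
\end{proof}

\textbf{Proof of Theorem \ref{barrier}}
\begin{proof}
For Borel sets $B\subset H$ write $\Pi_n^d(B)=Z(B)/Z(H)$, where
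\begin{align}\label{Z}
Z(B)=\int_B\exp\Big(\sqrt n(\eta,\T(u-\ud))-\frac n2\|\T(u-\ud)\|^2\Big)\Pi(du).
\end{align}
Then $\E Z(B)=\Pi(B)$. If $\Pi(B)>0$ and $\|\T(u-\ud)\|\leq\epsilon$ on $B$, Jensen's inequality gives
\begin{align}\label{evidence}
\log Z(B)\geq\log\Pi(B)-n\epsilon^2/2-O_P(\sqrt n\,\epsilon).
\end{align}

\textbf{Step 1}. We reduce the theorem to a density statement. Let $\Phi_{n,R}(\T,\ud)=\E_0\Pi_n^d\{\|u\|\leq R\}$. The map $x\mapsto\exp((\eta,x)-\|x\|^2/2)$ is bounded and continuous from $H$ into $L^1$. By dominated convergence, $Z(B)$ is continuous in $L^1$ as a function of $(\T,\ud)$. So $\Phi_{n,R}$ is continuous, and
\begin{align}\label{open}
O_j=\bigcup_{n\geq j}\{\Phi_{n,j}<1/j\}
\end{align}
is open. The posterior diverges on $\bigcap_jO_j$.

The injective operators form a dense $G_\delta$ in $\mathcal K(H)$. Indeed, they are the intersection over $i,j$ of the open sets on which $\phi_i$ has distance less than $1/j$ from the range of $\T^*$. Each such set is dense: to a finite rank operator, add a small multiple of $(\cdot,\phi_i)y$ with $y\neq0$ orthogonal to its range. By Baire's theorem, it remains to show that each $O_j$ is dense.

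\textbf{Step 2}. We construct many truths that produce the same data as one distant point. Fix $R\geq1$ and a nonempty open set of pairs. For some $k$, $r>0$, $u_0\in P_kH$ and $\T_0=P_k\T_0P_k$, this set contains all pairs with $\|\T-\T_0\|\leq2r$ and $\|\ud-u_0\|_\beta\leq2r$. In the case of $\Hh^\infty$ the same holds for some $\beta$. Choose $v$ in the given dense set so close to $u_0+3R\phi_{k+1}$ that $\|P_kv-u_0\|_\beta\leq r$ and $v_{k+1}\geq2R$.

For large $N>k$ let $P=P_{2N}-P_N$. The Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsy} gives at least $2^{N/8}$ binary words of length $N$ with mutual Hamming distances at least $N/8$. Scaling them gives a set $\mathcal W\subset PH$ whose elements satisfy $\|w\|_\beta\leq r$ and have mutual distances at least $4\sigma$, where $\sigma\asymp N^{-\beta}$. With $\tau(u)=u_{k+1}/v_{k+1}$, define
\begin{align*}
\ud_w=P_kv+w,\qquad\T_wu=\T_0u+r\big(Pu-\tau(u)(Pv-w)\big).
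\end{align*}
For large $N$ all pairs $(\T_w,\ud_w)$ lie in the given open set. Moreover, $\T_w\ud_w=\T_wv$ and
\begin{align*}
\|\T_w(u-v)\|\geq r\,\|Pu-\tau(u)Pv-(1-\tau(u))w\| .
\end{align*}
If $\|u\|\leq R$, then $1-\tau(u)\geq1/2$. Hence the sets
\begin{align*}
A_w=\{u:\ \|u\|\leq R,\ \|\T_w(u-v)\|<r\sigma\},\qquad w\in\mathcal W,
\end{align*}
are pairwise disjoint. Fix $w$ with $\Pi(A_w)\leq2^{-N/8}$.

\textbf{Step 3}. Consider (\ref{Z}) for the pair $(\T_w,\ud_w)$ and $n=\lceil64N/(r\sigma)^2\rceil\asymp N^{2\beta+1}$. The range of $\T_w$ has dimension at most $2N$. With probability tending to one, the projection of $\eta$ onto it has norm at most $2\sqrt N$. For $\|u\|\leq R$ and $u\notin A_w$ we have $x=\sqrt n\|\T_w(u-v)\|\geq8\sqrt N$, so the integrand is at most $e^{2\sqrt Nx-x^2/2}\leq e^{-16N}$. Therefore
\begin{align*}
Z\{\|u\|\leq R\}=O_P(2^{-N/8}).
\end{align*}
On the other hand, (\ref{evidence}) applied to the ball about $v$ from Lemma \ref{mass} gives $\log Z(H)\geq-o_P(N)$. Thus $\Phi_{n,R}(\T_w,\ud_w)\to0$ as $N\to\infty$, and each $O_j$ is dense.
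\end{proof}

\textbf{Proof of Theorem \ref{repair}}
\begin{proof}
Let $\kappa=n^{-1/4}$ and $k=\lfloor n^{1/4}\rfloor$. The variance of $\tilde u$ is at most $k/(4\kappa n)\leq n^{-1/2}$. Its bias is at most $\|\ud-P_k\ud\|+\|\kappa(\T^*\T+\kappa I)^{-1}\ud\|$, which tends to zero when $\T$ is injective. So $\hat R\to\|\ud\|$ in probability.

(i) The case $\ud=0$ is immediate. Otherwise fix $\delta>0$. With probability tending to one, every $u$ with $\|u\|\leq\hat R$ and $\|u-\ud\|\geq\delta$ satisfies $\|u\|\leq2\|\ud\|$ and
\begin{align*}
2(\ud-u,\ud)=\|u-\ud\|^2+\|\ud\|^2-\|u\|^2\geq\delta^2/2 .
\end{align*}
The range of $\T^*$ is dense. Approximating $\ud$ from it, we find a fixed unit vector $y$ and $c>0$ such that all these $u$ lie in $B=\{u:(\T(\ud-u),y)\geq c\}$. The event $\Omega=\{(\eta,y)\geq-c\sqrt n/2\}$ has probability tending to one, and the Cameron--Martin formula gives $\E[1_\Omega Z(B)]\leq e^{-nc^2/8}$.

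For $0<\epsilon<1/2$, the ball with centre $(1-2\epsilon)\ud$ and radius $\epsilon\|\ud\|$ has positive prior mass. It lies in $\{\|u\|\leq\hat R\}$ with probability tending to one. For small $\epsilon$, (\ref{evidence}) therefore gives $Z\{\|u\|\leq\hat R\}\geq e^{-nc^2/16}$ with probability tending to one. This proves (i).

(ii) Under Assumption 1,
\begin{align*}
\|\kappa(\T^*\T+\kappa I)^{-1}\ud\|^2\leq\kappa\big(\ud,(\T^*\T+\kappa I)^{-1}\ud\big)\lesssim\sum_i\frac{\kappa(\ud_i)^2}{\lambda_i^{2b}+\kappa}\lesssim\kappa^{\frac{\beta}{\beta+b}} .
\end{align*}
So $\tilde u$ converges at a polynomial rate, uniformly on the ball. With probability tending to one, $\{\|u\|\leq\hat R\}$ contains $\{\|u-\ud\|\leq1/(2\log n)\}$, whose $\Pi_n^d$-mass tends to one. Hence the total variation distance between $\tilde\Pi_n^d$ and $\Pi_n^d$ tends to zero in probability, uniformly on the ball.
\end{proof}

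\textbf{Proof of Theorem \ref{fusion}}
\begin{proof}
We may take $b=32m^3$. Put
\begin{align*}
N=n^{\frac1{2m}},\qquad t=N^{-\frac12+\frac1{4m}},\qquad M=\lfloor N^{\frac1{16m}}\rfloor,\qquad L=n^{\frac1b},
\end{align*}
so that $M\asymp L^m$. We use a random truth that pins the index near $m$, plus a small oscillation that the posterior extrapolates beyond $\omega$.

\textbf{Step 1}. We construct an almost invisible test function. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$, and put
\begin{align*}
\psi=\partial_x^b(x_+^{m+1+b}\chi),\qquad g(x)=\psi(Lx).
\end{align*}
For large $n$, the function $g$ vanishes on $\omega$. Also $\|g\|_{-b}\lesssim L^{-b}$, so
\begin{align}\label{test}
\|\T g\|\lesssim1/n,\qquad\|g\|_{m+1}\lesssim L^{m+1}.
\end{align}
Near $0$, the function $g$ is a fixed multiple of $(Lx)_+^{m+1}$. Thus only its derivative of order $m+1$ jumps. Computing $(I-\partial_x^2)^mg$ as a distribution gives
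\begin{align}\label{green}
(f,g)_m=(f,g_0)+L^{m+1}(\mathcal Pf)(0),\qquad f\in\Hh^{m-1}.
\end{align}
Here $\|g_0\|\lesssim L^{2m}$, and $\mathcal P$ is a differential operator of order exactly $m-2$ with constant coefficients independent of $n$.

Let $z_n=M^{3-m}\cos(Mx+\vartheta_n)$, with the phase chosen so that $|(\mathcal Pz_n)(0)|\asymp M$. Then $\|z_n\|_\beta\to0$ and $\|z_n\|_m^2\lesssim M^6\leq N^{3/(8m)}$. In Steps 2--4 the truth is $\ud=U+z_n$, where $U\sim\mu_m$ is independent of $\eta$.

\textbf{Step 2}. We locate the index. Take $\lfloor cN\rfloor$ disjoint translates in $\omega$ of a smooth bump of width $\ell/(cN)$. If $c$ is small, then $\|u\|_m^2\leq n\|u\|^2_{L^2(\omega)}$ on their span. So $D(m)\gtrsim N$.

By (\ref{aff}) with $k=\lfloor D(m)/2\rfloor$, the affinity between $Q_\alpha$ and $Q_m$ is at most $\exp(-c'Nt^2)$ whenever $|\alpha-m|\geq t$. By (\ref{net}) and Markov's inequality,
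\begin{align*}
Q_m\big(I_n(m)\not\subset(m-t,m+t)\big)\lesssim n^2\exp\big(-c'N^{1/(2m)}\big).
\end{align*}
The law of our data is $Q_m$ shifted by $\T z_n$, and $\mathcal E_m(z_n)\leq\|z_n\|_m^2=o(N^{1/(2m)})$. By (\ref{shift}), $I_n(m)\subset(m-t,m+t)$ with probability tending to one. We work on this event. All estimates below are uniform in $\alpha\in I_n(m)$.

\textbf{Step 3}. We show that the posterior mean recovers the derivatives of $z_n$ at $0$. Let $S$ be the Fourier projection onto frequencies at most $N$. Then $\E(n\|U-SU\|^2+\|SU\|_m^2)\lesssim N$. Apply Lemma \ref{energy} with $a=0$, $\alpha'=m$, $A=1$ and $v=SU+z_n$. For $e=\hat u_\alpha-v$ and $\alpha_-=m-1/\log n$ it gives
\begin{align}\label{local}
\|e\|_{L^2(\omega)}=O_P(N^{\frac12-m}),\qquad\|e\|_{\alpha_-}+\|\hat u_\alpha\|_{\alpha_-}=O_P(N^{\frac12}).
\end{align}
Since $N^{m-\alpha_-}\lesssim1$, we get $\|Se\|_m=O_P(N^{1/2})$ and $\|e-Se\|_s=O_P(N^{1/2+s-m})$ for $s\in\{0,m-1\}$. Apply the interpolation inequality
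\begin{align*}
\|f\|_{H^{m-1}(\omega)}\lesssim\|f\|_{L^2(\omega)}^{1/m}\|f\|_{H^m(\omega)}^{1-1/m}
\end{align*}
to $f=Se$. It follows that $\|e\|_{H^{m-1}(\omega)}=O_P(N^{-1/2})$. Also $\|SU\|_{m-1}=O_P(1)$. Since $H^{m-1}(\omega)$ embeds in $C^{m-2}(\bar\omega)$,
\begin{align}\label{jet}
(\mathcal P\hat u_\alpha)(0)=(\mathcal Pz_n)(0)+O_P(1).
\end{align}

\textbf{Step 4}. We show that the posterior mean is large. Fix $R'$ and consider those $\alpha\in I_n(m)$ with $\|\hat u_\alpha\|\leq R'$. By (\ref{normal}) and (\ref{test}),
\begin{align*}
(\hat u_\alpha,g)_\alpha=n(\T(\ud-\hat u_\alpha),\T g)+\sqrt n(\eta,\T g)=O_P(1).
\end{align*}
Interpolating between $\|\hat u_\alpha\|\leq R'$ and (\ref{local}) gives $\|\hat u_\alpha\|_{m-1/2}=O_P(1/t)$. For $t\leq1/8$ we have $|\lambda_i^{-2m}-\lambda_i^{-2\alpha}|\lesssim t\lambda_i^{-2m-1/2}$. Hence
\begin{align*}
|(\hat u_\alpha,g)_m-(\hat u_\alpha,g)_\alpha|\lesssim t\,\|\hat u_\alpha\|_{m-1/2}\|g\|_{m+1}=O_P(L^{m+1}).
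\end{align*}
Now (\ref{green}) gives $(\mathcal P\hat u_\alpha)(0)=O_P(L^{m-1})$. This is incompatible with (\ref{jet}), because $|(\mathcal Pz_n)(0)|\asymp L^m$. So, with probability tending to one, there is no such $\alpha$. We have shown that $\inf_{\alpha\in I_n(m)}\|\hat u_\alpha\|\to\infty$ in probability.

\textbf{Step 5}. We pass to fixed truths. Let $\Phi_{n,R}(\ud)=\E_0\hat\mu_n^d\{\|u\|\leq R\}$. This function is continuous on $H$, because the law of $d$ is continuous in total variation. Step 4, Lemma \ref{index}(i) and $\tr\Gamma_\alpha\leq\tr\Cc^{\alpha_*}$ show that
\begin{align*}
\E\,\Phi_{n,R}(U+z_n)\to0\quad\text{for every }R .
\end{align*}
The law of $U$ charges every ball of $\Hh^\beta$, and $z_n\to0$ in $\Hh^\beta$. So, given $\epsilon>0$, every open ball of $\Hh^\beta$ contains for all large $n$ a point with $\Phi_{n,R}<\epsilon$. By continuity, this point can be taken to be a trigonometric polynomial.

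The sets $O_j$, defined as in (\ref{open}), are therefore open and dense in $\Hh^\beta$. If $K$ smooths to every order, the argument applies to every $\beta$. The sets $O_j\cap C^\infty(\mathbb T)$ are then open and dense in $C^\infty(\mathbb T)$. In both cases Baire's theorem shows that their intersection is a dense $G_\delta$, and the posterior diverges on it.
\end{proof}

\end{document}
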